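\documentclass[graybox]{svmult}
\usepackage{amsfonts,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title*{The petrol station game with several fuels: a sharp threshold between contraction and chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{Bagagiolo, Pontiroli and Roman\`o modelled how Italian petrol stations react to a published average price. For one fuel, they showed that the daily best replies contract to a unique equilibrium, however the stations are clustered. We study how far this extends to $d\ge2$ fuels, coupled by turning the coefficient of the absolute price cost into a positive definite matrix. Contraction persists if these matrices have condition number at most $\kappa_d=(\sqrt d+1)/(\sqrt d-1)$. Under any larger bound, $d+1$ clusters can produce chaotic average prices, or a unique equilibrium which almost no trajectory converges to. With at most $K\ge2$ types of identical stations, the exact threshold for uniqueness is $\kappa_{\min\{d,K\}}$. If all stations share the matrix, convergence always holds for two fuels and can fail for three.}

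\section{Introduction}

An Italian decree of 2023 required petrol stations to display regional average prices. In \cite{BPR} their reaction is described by a mean field game, in which each station chooses tomorrow's price by balancing four costs, given a noisy estimate of the average. The main result is that the map $G$ from today's prices to tomorrow's is a contraction for all positive values of the parameters. Hence there is exactly one equilibrium, and daily repetition finds it. As noted in \cite{BPR}, the proof also covers clusters of stations with different costs.

That model has one fuel, whereas the rule quoted in \cite{BPR} concerns every fuel on sale. In this paper a station prices $d$ fuels at once. We keep the four costs and add a single coupling: the absolute price cost $\frac\delta2p^2$ becomes $\frac12p\cdot\Delta_ip$, with $\Delta_i$ positive definite. Such a cost arises, for instance, when customers also judge a station by the price of a basket of fuels. The \emph{condition number of the game} is the largest, over the stations $i$, of the ratios $\lambda_{\max}(\Delta_i)/\lambda_{\min}(\Delta_i)$. Set
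\[
\kappa_r=\frac{\sqrt r+1}{\sqrt r-1}\quad(r\ge2),\qquad\kappa_1=+\infty,
\]
so that $\kappa_2=3+2\sqrt2$ and $\kappa_4=3$.

{\it \underline{Results}.} If the condition number is at most $\kappa_d$, then $G$ is a contraction whatever the other parameters are (Theorem \ref{th:contraction}). For $d\ge2$ this cannot be improved. Under any bound $\kappa>\kappa_d$ we construct three games:
\begin{itemize}
\item one with several equilibria (Theorem \ref{th:unique});
\item one with a unique equilibrium, whose average prices fail to converge for almost every initial condition (Theorem \ref{th:never});
\item one whose average prices can follow any prescribed sequence of sufficiently long high and low spells, a property which survives small changes of the parameters (Theorem \ref{th:chaos}).
\end{itemize}
For two fuels these examples need at most three clusters, the number used for the calibration in \cite{BPR}. Theorem \ref{th:unique} also shows that, for uniqueness, the number of fuels and the number $K$ of types of identical stations play the same role: the exact threshold is $\kappa_{\min\{d,K\}}$. Finally, with one fuel the reputation and uncertainty coefficients of stations with otherwise equal costs only affect the rate of convergence. This remains true for two fuels and is false for three (Theorem \ref{th:contraction} and Proposition \ref{pr:three}).

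{\it \underline{Earlier work}.} For vector strategies, convergence of best replies to a broadcast average is proved in \cite{GPCL} when the agents share a quadratic cost and differ in their constraints. In \cite{PO} the costs may differ, and one of the examples couples two activities by a cross term like ours. The sufficient conditions given there limit the strength of the interaction, which we leave unrestricted. In continuous time, \cite{Gho} gives sharp convergence thresholds for other classes, including scalar aggregative games and congestion games, and shows that unequal speeds can destroy convergence. Chaotic best replies go back to \cite{Ran}. The point here is to locate exactly where the theorem of \cite{BPR} stops, and to show that chaos is possible immediately beyond that point.

Section \ref{sec:model} presents the model and the results on contraction and uniqueness. Section \ref{sec:examples} contains the examples of non-convergence.

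\section{The analytical model}\label{sec:model}

There are $m\ge2$ stations, indexed by $i$, and $d$ fuels, indexed by $f,g$. A bar denotes the average over the stations, $|\cdot|$ the Euclidean norm and $\one$ a vector of ones. Station $i$ has current prices $p_i^-\in\R^d$ and sees their average $\overline p\in\R^d$. It estimates the next average by $\tilde p_{if}=\overline p_f+\sigma_{if}\varepsilon_{if}$, with $\varepsilon_{if}$ standard normal. Its next prices $p_i^+$ minimize, over $p\in\R^d$, the expectation of
\begin{equation}\label{eq:cost}
\sum_f\Big(\alpha_{if}[\tilde p_{if}-p_f]_++\beta_{if}[p_f-\tilde p_{if}]_+\Big)+\frac{\gamma_i}2|p-p_i^-|^2+\frac12\,p\cdot\Delta_ip .
\end{equation}
These are the competition, fidelity, reputation and absolute price costs. The numbers $\alpha_{if},\beta_{if},\gamma_i,\sigma_{if}$ are positive and $\Delta_i$ is symmetric positive definite. For $d=1$ this is the model of \cite{BPR}.

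\begin{definition}
A \emph{cluster} is a set of stations with the same $\alpha_i,\beta_i,\gamma_i,\Delta_i$. A \emph{type} is a set of stations which also have the same $\sigma_i$. A (mean field) \emph{equilibrium} is a fixed point of $G:(p_i^-)_i\mapsto(p_i^+)_i$, and a \emph{trajectory} is an orbit of $G$.
\end{definition}

\subsection{Well-posedness}

Let $N$ be the standard normal distribution function and $\psi=2N-1$. The expectation of (\ref{eq:cost}) is smooth and strongly convex. Differentiating it as in \cite{BPR}, we find that $p_i^+$ is the unique solution of
\begin{equation}\label{eq:foc}
h_i(p_i^+-\overline p)+\gamma_i(p_i^+-p_i^-)+\Delta_ip_i^+=0,
\end{equation}
where $h_i$ acts coordinatewise by
\[
h_{if}(u)=B_{if}\,\psi(u/\sigma_{if})-\ell_{if},\qquad B_{if}=\frac{\alpha_{if}+\beta_{if}}2,\quad\ell_{if}=\frac{\alpha_{if}-\beta_{if}}2 .
\]
Any choice with $B_{if}>|\ell_{if}|$ is admissible. By the implicit function theorem, $G$ is smooth in the prices and in the parameters.

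If $x=p-p'$ and $x^+=G(p)-G(p')$, the mean value theorem gives
\begin{equation}\label{eq:lin}
A_i(x_i^+-\overline x)+\gamma_i(x_i^+-x_i)+\Delta_ix_i^+=0,
\end{equation}
where $A_i$ is diagonal with entries $0<A_{if}\le h_{if}'(0)$. We write (\ref{eq:lin}) as $x^+=J_Ax$. The Jacobian $JG$ is also of the form $J_A$, with $A_{if}=h'_{if}(p^+_{if}-\overline p_f)$.

\begin{proposition}\label{pr:basic}
Forward trajectories are bounded and an equilibrium exists. If the equilibrium is unique and $JG$ has there an eigenvalue of modulus greater than $1$, then for Lebesgue almost every initial condition the averages $\overline p_n$ do not converge.
\end{proposition}

\begin{proof}
Let $\lambda_i=\lambda_{\min}(\Delta_i)$ and $H_i=\sup|h_i|$. By (\ref{eq:foc}), $(\gamma_i+\lambda_i)|p_i^+|\le\gamma_i|p_i^-|+H_i$. So a product of centred balls with radii at least $H_i/\lambda_i$ is mapped into itself, and Brouwer's theorem applies.

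By (\ref{eq:lin}), $|x_i^+|\le\frac{\gamma_i}{\gamma_i+\lambda_i}|x_i|+C|\overline x|$ for a constant $C$. Iterating this for $x=p_{n+j}-p_n$ shows that if $(\overline p_n)$ is a Cauchy sequence, then so is $(p_n)$. Its limit is then the equilibrium.

It remains to see that only a null set is attracted to the equilibrium, and we argue as in \cite{LSJR}. If $J_Ax=0$, then $x_i=-A_i\overline x/\gamma_i$. Averaging gives $\overline x=0$, hence $x=0$. Thus $G$ is a local diffeomorphism, and preimages of null sets are null. By the centre-stable manifold theorem \cite[Theorem III.7]{Shu}, the points whose forward orbit stays in a small neighbourhood of the equilibrium lie in a $C^1$ disc, whose dimension is the number of eigenvalues of modulus at most $1$. This disc is null, and every trajectory converging to the equilibrium enters it.
\end{proof}

\subsection{Mean field equilibrium}

For a set $R$ of fuels, $u_R$ denotes $u$ with the coordinates outside $R$ set to zero. The first step in the next proof is a form of Wielandt's inequality, see \cite{HJ}.

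\begin{lemma}\label{le:angle}
Let $r\ge2$ and let $\Delta$ be positive definite with condition number at most $\kappa_r$. For $u\in\R^d$ put $R=\{f:u_f(\Delta u)_f\le0\}$. Then $(r-1)|u_R|^2\le|u_{R^c}|^2$.
\end{lemma}

\begin{proof}
We may assume that $u_R\ne0$ and that the spectrum lies in $[1,\kappa]$, with $\kappa=\kappa_r$. Let $e=u_R/|u_R|$ and write $\Delta e=\lambda e+v$ with $v\perp e$. Since $e\cdot(\Delta-I)(\kappa I-\Delta)e\ge0$,
\[
|v|^2\le(\lambda-1)(\kappa-\lambda)=\frac{(\kappa-1)^2\lambda^2-((\kappa+1)\lambda-2\kappa)^2}{4\kappa}\le\frac{\lambda^2}{r-1}.
\]
The claim follows from $0\ge e\cdot\Delta u=\lambda|u_R|+v\cdot u_{R^c}$.
\end{proof}

\begin{theorem}\label{th:contraction}
In each of the following cases $G$ is a contraction for some norm, so that all trajectories converge to the unique equilibrium:

i) the condition number of the game is at most $\kappa_d$ (the norm is $\|\cdot\|_\infty$);

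ii) $d=2$ and all stations have the same matrix $\Delta$;

iii) all stations have the same $\Delta$ and the same $\gamma$.
\end{theorem}

\begin{proof}
The set of $A$ with $0\le A_{if}\le h_{if}'(0)$ is compact. It therefore suffices to prove $\|x^+\|<\|x\|$ in (\ref{eq:lin}) for each such $A$, whenever $x^+\ne0$.

i) Take $i$ such that $u=x_i^+$ has $\|u\|_\infty=\|x^+\|_\infty$. Some $f$ satisfies both $|u_f|=\|u\|_\infty$ and $u_f(\Delta_iu)_f>0$. This is clear for $d=1$. If it failed for $d\ge2$, the set $R$ would contain all coordinates of maximal modulus, giving
\[
|u_{R^c}|^2<(d-1)\|u\|_\infty^2\le(d-1)|u_R|^2,
\]
against Lemma \ref{le:angle}. Multiplying row $f$ of (\ref{eq:lin}) by $u_f$, we get
\[
(A_{if}+\gamma_i)u_f^2<(A_{if}\overline x_f+\gamma_ix_{if})u_f\le(A_{if}+\gamma_i)\|x\|_\infty|u_f|.
\]

ii) Repeat the argument with the norm $\max_{i,f}\sqrt{\Delta_{ff}}\,|x_{if}|$. At a maximizing coordinate $u_f(\Delta u)_f>0$, because $\Delta_{12}^2<\Delta_{11}\Delta_{22}$.

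iii) Put $y_i=x_i-\overline x$ and $y_i^+=x_i^+-\overline x^+$, and use the Hilbert norm
\[
\|x\|_*^2=\frac\gamma m\sum_i|y_i|^2+\overline x\cdot\Delta\overline x .
\]
This splitting into mean and deviations is the one used in the method of partial inverses \cite{Spi}. Multiply (\ref{eq:lin}) by $x_i^+-\overline x$, drop the non-negative term containing $A_i$, and average. The result is
\[
\langle x^+-x,x^+\rangle_*+\gamma|\overline x^+-\overline x|^2+\frac1m\sum_iy_i^+\cdot\Delta y_i^+\le0 .
\]
Hence $\|x^+\|_*^2+\|x^+-x\|_*^2+\frac2m\sum_iy_i^+\cdot\Delta y_i^+\le\|x\|_*^2$. If $\|x^+\|_*\ge\|x\|_*$, then $x_i^+=x_i=\overline x$ for all $i$. Now (\ref{eq:lin}) reads $\Delta\overline x=0$, so $x^+=0$.
\end{proof}

The following matrices show that i) is sharp. For $d\ge2$, $a>0$ and a fuel $f$, let $\Delta^f(a)$ have the entries
\[
\Delta_{ff}=1,\qquad\Delta_{fg}=\Delta_{gf}=-\frac a{d-1},\qquad\Delta_{gg}=1+\frac{2a^2}{d-1}\qquad(g\ne f),
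\]
and zeros elsewhere. With $c=a/\sqrt{d-1}$, its extreme eigenvalues are $1+c^2\pm c\sqrt{1+c^2}$, and any others equal $1+2c^2$. Its condition number is thus $(\sqrt{1+c^2}+c)^2$, which is continuous and increasing in $a$ and equals $\kappa_d$ at $a=1$.

We call a game \emph{centred} if $\ell_i=\Delta_i\one$ for all $i$. In such a game, $\one+x$ is an equilibrium if and only if
\begin{equation}\label{eq:centred}
B_{if}\,\psi\Big(\frac{x_{if}-\overline x_f}{\sigma_{if}}\Big)+(\Delta_ix_i)_f=0\quad\mbox{for all }i,f.
\end{equation}
This system is odd in $x$, and $x=0$ solves it.

\begin{theorem}\label{th:unique}
Let $d,K\ge1$ and $\kappa\ge1$. All games with $d$ fuels, at most $K$ types and condition number at most $\kappa$ have a unique equilibrium if and only if $\kappa\le\kappa_{\min\{d,K\}}$. Otherwise, one of them has at least three equilibria with positive prices.
\end{theorem}

\begin{proof}
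{\it Sufficiency.} By Theorem \ref{th:contraction}, only the case $2\le K<d$ remains. The difference $x$ of two equilibria satisfies $\Delta_ix_i=A_i(\overline x-x_i)$ with all $A_{if}>0$. If $\overline x=0$, then $x=0$, so suppose $\overline x\ne0$. At an equilibrium, $p_i$ is the unique solution of $h_i(p_i-\overline p)+\Delta_ip_i=0$. Hence $x_i$ depends only on the type of $i$.

For a type with $x_i=u$, let $T=\{f:\overline x_f\ne0,\ u_f/\overline x_f\ge1\}$. Since $\overline x$ is an average, these sets cover its support. We have $u_f(\Delta_iu)_f=A_{if}u_f(\overline x_f-u_f)$. So, with $R$ as in Lemma \ref{le:angle}, $f\notin R$ exactly when $u_f$ lies strictly between $0$ and $\overline x_f$. In particular $T\subset R$, and if $T\neq\emptyset$ then
\[
0<(K-1)|\overline x_T|^2\le(K-1)|u_R|^2\le|u_{R^c}|^2<|\overline x_{T^c}|^2 .
\]
Thus $|\overline x_T|^2<|\overline x|^2/K$ for every type, and $K$ such sets cannot cover the support.

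{\it Necessity.} We may assume $K=d\ge2$. Indeed, further fuels can be added uncoupled, with diagonal entry $1$, without changing the condition number below. Take a centred game with $m=d$, in which station $f$ has the matrix $\Delta^f(a)$. Here $a>1$ is so close to $1$ that the condition number is less than $\kappa$.

Let $v=1/(2a)$ and $v<u<av$. Put $x_{ff}=u$ and $x_{fg}=v$ for $g\ne f$. Then $x_{ff}-\overline x_f>0>x_{fg}-\overline x_g$, while
\[
(\Delta^fx_f)_f=u-av<0,\qquad(\Delta^fx_f)_g=v+\frac{a(2av-u)}{d-1}>0 .
\]
The two terms in each equation (\ref{eq:centred}) therefore have opposite signs. If the $B$'s are large, each equation can be satisfied by the choice of its own $\sigma$. Then $\one$ and $\one\pm x$ are equilibria, with all prices in $(\frac12,\frac32)$.
\end{proof}

\begin{remark}
For two fuels the picture is complete. Uniqueness and global convergence hold for all games with at most $K$ clusters and condition number at most $\kappa$ if and only if $K=1$ or $\kappa\le3+2\sqrt2$.
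\end{remark}

\section{Examples of non-convergence}\label{sec:examples}

For $a$ slightly above $1$, the matrices $\Delta^f(a)$ create a weak positive feedback between the fuels. We oppose it with a small cluster which reacts slowly and in the opposite direction.

{\it \underline{The market}.} Fix $d\ge2$, an integer $k\ge2$, and numbers $1<a<2$, $0<b\le1/\sqrt d$, $\gamma>0$. For each fuel $f$ there are $k$ \emph{fast} $f$-stations, with matrix $\Delta^f(a)$, and one \emph{slow} $f$-station. Thus $m=d(k+1)$. All slow stations have reputation coefficient $\gamma$ and the same matrix, with diagonal entries $1$ and off-diagonal entries $b/(d-1)$. Its condition number is at most $(1+b)/(1-b)\le\kappa_d$. In both theorems below, the fast stations form $d$ clusters and the slow ones form one more.

Put $\rho=\gamma/(1+\gamma)$ and $\mu=1-\rho$. For $z\in\R^d$ let $\hat z_f=\frac1{d-1}\sum_{g\ne f}z_g$. In (\ref{eq:lin}), write $z=\overline x$ and let $y_f$ be the $f$-th coordinate of the slow $f$-station. For every $f$-station, let $A_{if}\to0$ and $A_{ig}\to\infty$ for $g\ne f$; for the fast ones, also let $\gamma_i\to0$. Dividing the rows $g\ne f$ by $A_{ig}$, we see that $J_A$ tends to the linear map $M$ which acts on $f$-stations by
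\[
x_{ig}^+=z_g\ \ (g\ne f),\qquad x_{if}^+=a\hat z_f\ \ \mbox{(fast)},\qquad y_f^+=\rho y_f-\mu b\hat z_f\ \ \mbox{(slow)}.
\]

\begin{lemma}\label{le:spec}
Let $q=1+(k(a-1)-1)/m$. The two roots of
\[
\chi(\lambda)=(\lambda-q)(\lambda-\rho)+\mu b\lambda/m
\]
are eigenvalues of $M$. All other eigenvalues have modulus less than $1$.
\end{lemma}

\begin{proof}
$Mx$ depends only on $(z,y)$, so the non-zero eigenvalues of $M$ are those of
\[
y^+=\rho y-\mu b\hat z,\qquad z^+=\Big(1-\frac1d\Big)z+\frac{ka}m\hat z+\frac1my^+ .
\]
If $z,y$ are multiples of $\one$, then $\hat z=z$ and the characteristic polynomial is $\chi$. If $z,y\perp\one$, then $\hat z=-z/(d-1)$. On this subspace the map strictly decreases $\max\{|z|,|y|\}$, because $b<1$, $m>d$ and $0<\frac{ka}{m(d-1)}<2(1-\frac1d)$.
\end{proof}

\subsection{A unique equilibrium which is not reached}

\begin{theorem}\label{th:never}
Let $d\ge2$ and $\kappa>\kappa_d$. There is a game with $d$ fuels, $d+1$ clusters and condition number less than $\kappa$, whose only equilibrium is $\one$ and whose average prices fail to converge for almost every initial condition.
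\end{theorem}

\begin{proof}
Take $b=1/d$ and $k(a-1)=1+b/2$, with $k$ so large that the condition number is less than $\kappa$. Then $q>1$, and we choose $\gamma$ with $\chi(0)=\rho q>1$. By Lemma \ref{le:spec}, $M$ has spectral radius greater than $1$.

Let the game be centred. Give a fast $f$-station $\gamma_i=1/t$, all $B$'s equal to $t$, $\sigma_{if}=t^2$, and $\sigma_{ig}=1$ for $g\ne f$. Give a slow $f$-station the same $B$'s and $\sigma$'s with $t'$ in place of $t$. Then $JG(\one)\to M$ as $t,t'\to\infty$. Fix $t$ so large that the game is admissible and $JG(\one)$ has spectral radius greater than $1$ for all $t'\ge t$. By Proposition \ref{pr:basic}, it remains to prove uniqueness for large $t'$.

Let $\one+x$ be another equilibrium, $z=\overline x$ and $Z=\|z\|_\infty$. Then
\begin{equation}\label{eq:static}
A_i(x_i-z)+\Delta_ix_i=0,
\end{equation}
where $A_{if}$ is the slope of $h_{if}$ between $0$ and $x_{if}-z_f$. Since $x\ne0$, we have $Z>0$.

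Slow stations have a diagonally dominant matrix, so (\ref{eq:static}) gives $\|x_i\|_\infty\le Z$ for them. For fast stations, (\ref{eq:centred}) gives $\|x_i\|_\infty\le C$ with $C$ independent of $t'$. Averaging, $(k+1)Z\le kC+Z$, so $Z\le C$. A slow $f$-station therefore has $A_{ig}\ge t'\psi(2C)/(2C)$ for $g\ne f$, and $A_{if}\le1/t'$. By (\ref{eq:static}) it satisfies $x_{ig}=z_g+O(Z/t')$, and hence
\begin{equation}\label{eq:slow}
x_{if}=-b\hat z_f+O(Z/t').
\end{equation}
From now on we only use homogeneous relations. Relabelling the fuels and dividing by $\pm Z$, we may assume $z_1=Z=1$.

Let $u=x_i$ for a fast $f$-station. By (\ref{eq:static}), $u_f$ is a convex combination of $z_f$ and $a\hat u_f$. For $g\ne f$, $u_g$ is a convex combination of $z_g$ and $au_f/(d-1+2a^2)$. With $U=\max_{g\ne f}|u_g|$, this gives
\[
|u_f|\le\max\{1,aU\},\qquad U\le\max\{1,|u_f|/(2a)\}.
\]
So $U\le1$ and $|u_f|\le a$, and then $u_g\le\max\{z_g,\frac12\}\le(3+z_g)/4$.

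Thus $x_{i1}\le1$ for all $f$-stations with $f\ne1$, while $x_{i1}\le\max\{1,a(3+\hat z_1)/4\}$ for the fast $1$-stations. Together with (\ref{eq:slow}),
\[
0=\sum_i(x_{i1}-1)\le k\Big[\frac{a(3+\hat z_1)}4-1\Big]_+-1-b\hat z_1+O(1/t').
\]
Without the error term, the right-hand side is convex in $\hat z_1\in[-1,1]$. It equals $b-1<0$ at $-1$ and $-b/2<0$ at $1$. This is a contradiction for large $t'$.
\end{proof}

With three fuels, the same failure can be caused by the coefficients $\gamma_i$ and $\sigma_{if}$ alone. The idea, familiar from the stability theory of multiple markets \cite{Met}, is to slow down one variable so as to expose an unstable subsystem.

\begin{proposition}\label{pr:three}
Let $d=m=3$. Let all stations have the same arbitrary $\alpha,\beta\in(0,\infty)^3$ and the same $\Delta$, given by
\[
p\cdot\Delta p=(4p_1+p_2+p_3)^2+(p_1+p_2)^2+p_2^2 .
\]
The only equilibrium is $p_i=\frac12\Delta^{-1}(\alpha-\beta)$ for all $i$. For suitable $\gamma_i$ and $\sigma_{if}$, the average prices fail to converge for almost every initial condition.
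\end{proposition}

\begin{proof}
By (\ref{eq:foc}), these prices form an equilibrium, and equilibria do not depend on the $\gamma_i$. Uniqueness then follows from Theorem \ref{th:contraction} iii).

Put $\gamma_1=\gamma_2=1/t$, $\gamma_3=t$ and $\sigma_{11}=\sigma_{13}=\sigma_{22}=\sigma_{33}=t$. Let the other $\sigma_{if}$ equal $t^{-2}$. With $z=\overline x$, as $t\to\infty$ the Jacobian at the equilibrium tends to
\[
x_1^+=(-z_2,\,z_2,\,3z_2),\qquad x_2^+=\Big(z_1,\,-\frac{5z_1+z_3}3,\,z_3\Big),\qquad x_3^+=(z_1,\,z_2,\,x_{33}).
\]
On the invariant hyperplane $x_{33}=0$ we have $z^+=Wz$, where
\[
W=\frac19\begin{pmatrix}6&-3&0\\-5&6&-1\\0&9&3\end{pmatrix},\qquad\det(I-W)=-\frac1{81}.
\]
So $W$, and with it the limit map, has a real eigenvalue greater than $1$. Proposition \ref{pr:basic} applies for large $t$.
\end{proof}

\subsection{Chaotic average prices}

\begin{theorem}\label{th:chaos}
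Let $d\ge2$ and $\kappa>\kappa_d$. There are $\theta>0$, $L\in\mathbb N$, a compact interval $Q\subset(0,\infty)$ and a game with $d$ fuels, $d+1$ clusters and condition number less than $\kappa$, with the following property. For every $\omega\in\{-1,1\}^{\mathbb Z}$ whose maximal runs of equal signs have length at least $L$, there is a trajectory $(p_n)_{n\in\mathbb Z}$ with all prices in $Q$ and
\[
\omega_n(\overline p_{n,f}-1)\ge\theta\qquad\mbox{for all days $n$ and fuels $f$.}
\]
If $\omega$ is periodic, the trajectory can be taken with the same period. All this remains true after any sufficiently small change of the parameters of the individual stations.
\end{theorem}

\begin{proof}
We construct the trajectories explicitly for a piecewise affine limit of the game, and then show that they persist. This strategy is in the spirit of \cite{AA}.

{\it Step 1: choice of the market.} Put $\gamma=dm$. For small $\epsilon>0$ let
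\begin{equation}\label{eq:eta}
\eta=\frac{\mu\epsilon(1+\epsilon)}{\mu+\epsilon(2+\epsilon)} .
\end{equation}
Choose $a$ and $b$ so that the roots of $\chi$ are $1+\epsilon$ and $1-\eta$. Evaluating $\chi$ at $0$ and at $\rho$, this means
\[
\rho q=(1+\epsilon)(1-\eta),\qquad\mu b\rho/m=(\mu+\epsilon)(\mu-\eta).
\]
As $\epsilon\to0$ we have $\eta\to0$, $b\to1/d$ and $k(a-1)\to1+1/d$. Take first $k$ large and then $\epsilon$ small. Then $1<a<2$, $0<b\le1/\sqrt d$, $0<\eta<1$, and the condition number is less than $\kappa$. By Lemma \ref{le:spec}, $M$ has no eigenvalue on the unit circle.

For $\theta>0$, to be fixed in Step 4, set
\[
w=\frac{k(a-1)}m,\qquad S=\frac{w\mu\theta}{\epsilon\eta},\qquad S_1=\frac{\epsilon S}{2+\epsilon}.
\]
The ratio $S_1/\theta=w\mu/(\eta(2+\epsilon))$ tends to infinity as $\epsilon\to0$. So we may also assume $S_1\ge3\theta$.

{\it Step 2: a scalar recurrence.} We look for a solution of
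\begin{equation}\label{eq:rec}
y_{n+1}=\rho y_n-\mu bs_n,\qquad s_{n+1}=qs_n+y_{n+1}/m-w\theta\omega_n
\end{equation}
in which $s_n$ has the sign $\omega_n$. If the second equation is used to define $y$, the first becomes
\begin{equation}\label{eq:rec2}
s_{n+1}-(2+\epsilon-\eta)s_n+(1+\epsilon)(1-\eta)s_{n-1}=-w\theta(\omega_n-\rho\omega_{n-1}).
\end{equation}
For constant $\omega$, this is solved by $s=S\omega$. For the step $\omega^0$, equal to $-1$ for $n\le0$ and to $1$ for $n\ge1$, it is solved by
\[
\phi_n=\begin{cases}-S+(S-S_1)(1+\epsilon)^n,&n\le1,\\ S-(S-S_1)(1-\eta)^{n-1},&n\ge1.\end{cases}
\]
Indeed, both formulas give $\phi_1=S_1$, so (\ref{eq:rec2}) holds for $n\ne1$. At $n=1$ it requires the first formula, continued to $n=2$, to exceed $\phi_2$ by $2w\theta$. By (\ref{eq:eta}), the excess is
\[
\epsilon(S+S_1)-\eta(S-S_1)=\frac{2S}{2+\epsilon}\big(\epsilon(1+\epsilon)-\eta\big)=\frac{2S\epsilon\eta}\mu=2w\theta .
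\]

The sequence $e=\phi-S\omega^0$ decays exponentially in both directions, and $|e_n|\le S-S_1$. For general $\omega$, the defect of $S\omega$ in (\ref{eq:rec2}) is a fixed linear combination of $\omega_{n+1}-\omega_n$ and $\omega_n-\omega_{n-1}$. Since $e$ corrects the defect of one jump,
\[
s_n=S\omega_n+\sum_{j\in\mathbb Z}\frac{\omega_{j+1}-\omega_j}2\,e_{n-j}
\]
solves (\ref{eq:rec2}). If the runs have length at least $L$, at most one jump $j$ has $|n-j|<L/2$. For $L$ large, independently of $\theta$, the other jumps contribute at most $\theta$ in total. Therefore
\begin{equation}\label{eq:margin}
2\theta\le\omega_ns_n\le2S ,
\end{equation}
and $s_n,y_n=O(\theta)$ uniformly in $n$ and $\omega$.

{\it Step 3: the game and its limit.} Put $\tau=(a-1)\theta$, $\zeta=1-1/a$ and $Y=1+(d-1)k\zeta$. For large $t$, give the fast stations $\gamma_i=1/t$. For $f$-stations and $g\ne f$, take
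\[
\begin{array}{lll}
\mbox{fast:}\quad&h_{if}(u)=\tau\psi(tu),&h_{ig}(u)=t\psi(u)+t\psi(\zeta),\\[2pt]
\mbox{slow:}&h_{if}(u)=t\psi(u/t^2)-Y-b,\qquad&h_{ig}(u)=t\psi(u)-Y-b .
\end{array}
\]
These choices are admissible, and the slow stations differ only in their $\sigma$'s. Write $z=\overline p-\one$ and let ${\rm med}$ denote the median. We claim that, as $t\to\infty$, $G$ converges locally uniformly to the map $G_\infty$ given by
\begin{equation}\label{eq:limit}
\begin{array}{lll}
\mbox{fast:}\quad&p_{if}^+=1+{\rm med}\{a\hat z_f-\tau,\ z_f,\ a\hat z_f+\tau\},\quad&p_{ig}^+=1/a+z_g,\\[2pt]
\mbox{slow:}&p_{if}^+=Y+\rho(p_{if}^--Y)-\mu b\hat z_f,&p_{ig}^+=1+z_g .
\end{array}
\end{equation}

To see this, let $u^0\in\R^d$ equal $-\zeta$ in the coordinates $g\ne f$ if $i$ is a fast $f$-station, and $0$ in all other cases. Then $h_i(u^0)$ does not depend on $t$. Multiplying (\ref{eq:foc}) by $p_i^+-\overline p-u^0$ and using the monotonicity of $h_i$, we find that $p_i^+$ is bounded uniformly in $t$ when $p^-$ is bounded. By (\ref{eq:foc}), so is $h_i(p_i^+-\overline p)$. Thus $\psi(p_{ig}^+-\overline p_g)-\psi(u^0_g)=O(1/t)$, which proves the claim for the coordinates $g\ne f$.

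Now consider row $f$ of (\ref{eq:foc}), with $u=p_{if}^+-\overline p_f$. For a slow station the claim follows from $t\psi(u/t^2)=O(1/t)$. For a fast station the row reads $u+\tau\psi(tu)=a\hat z_f-z_f+o(1)$. The inverse of the left-hand side is $1$-Lipschitz and converges to $v\mapsto{\rm med}\{v-\tau,0,v+\tau\}$. This proves (\ref{eq:limit}).

{\it Step 4: trajectories of the limit.} On each of the open sets
\[
U_{\pm1}=\{p:\ \pm(a\hat z_f-z_f)>\tau\ \mbox{ and }\pm z_f>\theta\ \mbox{ for all }f\}
\]
the median equals $a\hat z_f\mp\tau$. So $G_\infty$ is affine there, with linear part $M$.

Define $P_{n+1}$ by (\ref{eq:limit}), with $z=s_n\one$ and with $p_{if}^-=Y+y_n$ for each slow $f$-station. By (\ref{eq:margin}) the median is $as_n-\tau\omega_n$. Using (\ref{eq:rec}), the choice of $Y$ and $k\tau/m=w\theta$, we find that $\overline P_{n+1}=(1+s_{n+1})\one$, and that the slow $f$-station charges $Y+y_{n+1}$ for fuel $f$. Hence $P_{n+1}=G_\infty(P_n)$ for all $n$.

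Every entry of $P_n$ is within $O(\theta)$ of $1$, $1/a$ or $Y$. Fix $\theta$ so small that all entries lie in $[\frac13,Y+1]$. Put $Q=[\frac16,Y+2]$ and $r=\min\{\frac16,\frac\tau4\}$. By (\ref{eq:margin}), the closed $\|\cdot\|_\infty$-ball of radius $r$ about $P_n$ lies in $U_{\omega_n}\cap Q^{md}$.

{\it Step 5: trajectories of the game.} Let $\Pi_s,\Pi_u$ be the stable and unstable spectral projections of $M$. Put $\Gamma_j=M^j\Pi_s$ for $j\ge0$ and $\Gamma_j=-(1+\epsilon)^j\Pi_u$ for $j<0$. Then $\Gamma_j-M\Gamma_{j-1}$ is $I$ for $j=0$ and zero otherwise, and $C_0=\sum_j\|\Gamma_j\|_\infty$ is finite.

By Step 3 we can fix $t$ so that $\|G-G_\infty\|_\infty<r/C_0$ on $Q^{md}$. This condition does not involve $\omega$, and it survives small changes of the parameters. Consider the set of sequences $(\xi_n)_{n\in\mathbb Z}$ with $\|\xi_n\|_\infty\le r$. It is convex, and compact in the product topology. The map
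\[
\xi\longmapsto\Big(\sum_j\Gamma_{n-1-j}\,(G-G_\infty)(P_j+\xi_j)\Big)_{n\in\mathbb Z}
\]
sends it continuously into itself. By the Schauder--Tychonoff theorem it has a fixed point, which satisfies
\[
\xi_{n+1}=M\xi_n+(G-G_\infty)(P_n+\xi_n).
\]
Since $G_\infty(P_n+\xi_n)=P_{n+1}+M\xi_n$, the sequence $p_n=P_n+\xi_n$ is a trajectory of $G$, and $p_n\in U_{\omega_n}\cap Q^{md}$. If $\omega$ is periodic, so is $P$, and we apply the same argument to sequences $\xi$ of that period.
\end{proof}

\begin{remark}
This game has price cycles of every least period $T\ge2L$. Choosing $\omega$ freely on consecutive blocks of $L$ days gives $2^j$ trajectories which are $2\theta$-separated within $jL$ days. So $G$ has topological entropy at least $(\log2)/L$ on the compact set of points having a full trajectory in $Q^{md}$.
\end{remark}

\begin{remark}
The examples are worst cases, with coefficients of very different sizes, and are not fitted to data. In Theorem \ref{th:never} and Proposition \ref{pr:three} prices range over all real numbers, as in \cite{BPR}, and we do not claim that the non-convergent trajectories stay positive. For $2\le K<d$, we have not determined the threshold for convergence with $K$ types, nor the threshold for uniqueness with $K$ clusters whose stations have different $\sigma$'s.
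\end{remark}

\end{document}
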